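# Undecidability of Dimension-Free Losslessness for Multiplier Relaxations of Robust LMIs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multiplier relaxation is lossless for a block-structured robust linear matrix inequality (LMI) if it recovers the robust feasibility set for blocks of every size. We show that this property is undecidable. Fix any valid relaxation whose multipliers are described by a size-independent block LMI and include the skew-symmetric multipliers of Alamo, Mammarella, Dabbene and Sznaier. Their generalized S-procedure and each matrix sum-of-squares relaxation of degree at least two are examples. For quadratic dependence on two or more parameters in an intersection of ellipsoids, no algorithm decides whether the relaxation is lossless for a given block structure, or whether given additional multipliers reduce its conservatism. For affine dependence on a Euclidean ball, losslessness is undecidable from two parameters on for the generalized S-procedure, and from three on for every valid multiplier family containing it. These thresholds are sharp, and losslessness of the scalar S-procedure is decidable. The reductions use the theorem MIP\* = RE.**

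***Index Terms*—Linear matrix inequalities, robust semidefinite programming, S-procedure, sums of squares, undecidability.**

## I. Introduction

Many problems of robust control ask for a point of

$$S_{\mathcal X}=\{X\in\mathcal X: L(X,\mathbf w)\prec0,\ \forall \mathbf w\in\mathcal W\}.$$

The usual approach replaces the infinitely many constraints by one LMI with auxiliary variables, called multipliers [2], [3]. The best outcome is a *lossless* test, which describes $S_{\mathcal X}$ exactly. The matrix S-lemma [4] and the losslessness theorems for $(D,G)$ scalings [5] are results of this kind. They are stated in terms of blocks and hold whatever the size of the blocks.

Alamo, Mammarella, Dabbene and Sznaier [1] study quadratic dependence on $\mathbf w$ in an intersection of ellipsoids. They describe each ellipsoid by a family of quadratic matrix inequalities (QMIs) with positive definite and skew-symmetric multipliers. Their test improves on the scalar S-procedure and is lossless for affine dependence on one parameter. Two questions follow.

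- **Q1.** For which block-structured robust LMIs is such a test lossless?
- **Q2.** Does a proposed family of further multipliers make it less conservative?

For a fixed block size, both questions can be settled by quantifier elimination. There are also exactness certificates for individual instances [6] and bounds on conservatism [7]. We show that, when all block sizes are considered, neither question can be answered by an algorithm. This holds for quadratic dependence on $m\ge2$ parameters and for *every* fixed valid multiplier family that handles the elementary example of [1, Sec. VI] in all sizes (Theorems 1 and 2). Thus no refinement of the multipliers removes the obstruction.

For affine dependence on a ball, Q1 is undecidable for the test of [1] when $m\ge2$, and for every valid family containing it when $m\ge3$ (Theorem 3). The same holds for the question of whether the test always finds a Lyapunov matrix for a block-structured family of quadratically stable systems.

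The source of undecidability is the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen [8]. Size-independent LMIs with auxiliary variables are the free spectrahedrops of [9], and links between LMI relaxations and quantum measurements are known [10]. If the test is part of the input, undecidability of an inclusion between such sets follows quickly from [8]; see Lemma 2. A related result on noncommutative positivity is in [11]. The difficulty here is that the test is fixed, may be arbitrarily strong, and involves only two scalar parameters. We simulate a quantum player by skew-symmetric multipliers, in a way that survives the addition of all other valid multipliers. The last step uses a size-independent, quantitative form of the smooth-point argument of Scheiderer [12] and Fawzi [13].

Section II states the problem and Section III treats the decidable cases. Section IV builds the QMIs used in the reductions. Sections V and VI answer Q1 and Q2, and Section VII treats affine dependence.

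*Notation:* $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, $\langle Z,M\rangle=\operatorname{Tr}(ZM)$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm. Let $z(\mathbf w)=(1,w_1,\dots,w_m)^\top$. A matrix $M\in\mathcal S^{(m+1)n}$ has blocks $M_{ik}$, $0\le i,k\le m$, acts on vectors $\zeta=(\zeta_0,\dots,\zeta_m)$, and defines

$$M[\mathbf w]=(z(\mathbf w)\otimes I_n)^\top M\,(z(\mathbf w)\otimes I_n).$$

We call $M$ *affine* if $M_{ik}=0$ for all $i,k\ge1$, and we put $E_0=\operatorname{diag}(I,0,\dots,0)$. Decidability of first-order sentences over the reals [14] is referred to as Tarski's theorem.

## II. Problem Formulation

As in [1], let

$$\mathcal W=\{\mathbf w\in\mathbb R^m:\mathbf w^\top Q_j\mathbf w\le1,\ j=1,\dots,s\},\qquad Q_j\succeq0,\quad \textstyle\sum_jQ_j\succ0 .$$

A *block expression* of order $k$ in variables $Y_l\in\mathbb R^{n\times n}$ is a finite sum

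$$C_0\otimes I_n+\sum_l\big(C_l\otimes Y_l+C_l^\top\otimes Y_l^\top\big),$$

where $C_0=C_0^\top$ and the $C_l$ are $k\times k$ matrices independent of $n$. It is *linear* if $C_0=0$. Coefficients read or written by an algorithm are rational. Linear equations between blocks, such as $Y_l=\pm Y_l^\top$, can be written as LMIs in block expressions.

**Definition 1:** A *multiplier family* $\mathcal N$ is given by linear block expressions $N$, of order $m+1$, and $G$, through

$$\mathcal N_n=\{N(Y):G(Y)\succeq0\}.$$

It is *valid* if $N[\mathbf w]\preceq0$ for all $n$, $N\in\mathcal N_n$ and $\mathbf w\in\mathcal W$. It *certifies* $M\in\mathcal S^{(m+1)n}$ if $M\prec N$ for some $N\in\mathcal N_n$.

If a valid family certifies $M$, then $M[\mathbf w]\prec0$ on $\mathcal W$. Each $\mathcal N_n$ is a convex cone. The substitution $Y_l\mapsto V^\top Y_lV$ shows that

$$(I\otimes V)^\top\mathcal N_n(I\otimes V)\subseteq\mathcal N_{n'},\qquad V\in\mathbb R^{n\times n'}.\tag{1}$$

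The test of [1, Thm. 2] corresponds to the valid family $\bar{\mathcal N}$ of matrices

$$\bar N(H,F)=\begin{bmatrix}-\sum_jH_j&F\\F^\top&\sum_jQ_j\otimes H_j\end{bmatrix},\qquad H_j\succeq0,\quad F=[F_1\ \cdots\ F_m],\quad F_i=-F_i^\top .$$

The letter $F$ always denotes such a row of skew-symmetric matrices. Each matrix sum-of-squares relaxation [3] of fixed degree at least two gives a valid family containing $\bar{\mathcal N}$. It consists of the $N$ for which $-N[\mathbf w]=\Sigma_0(\mathbf w)+\sum_j(1-\mathbf w^\top Q_j\mathbf w)\Sigma_j(\mathbf w)$, with sums of squares $\Sigma_j$ of bounded degree.

**Definition 2:** A *template* consists of a block expression $M(X)$ of order $(m+1)K$ and a block LMI defining the hard constraint set $\mathcal X_n$. It describes the robust LMIs $L(X,\mathbf w)=M(X)[\mathbf w]\prec0$ of size $Kn$, $n\ge1$. A test is *lossless* for the template if, for every $n$, it certifies $M(X)$ for all robustly feasible $X\in\mathcal X_n$. The template is *affine* if $M(X)$ is always affine.

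### A. Motivating Example: Skew-Symmetric Terms

In this language, [1, Lemma 3] says that $\bar{\mathcal N}$ is lossless for the template $\begin{bmatrix}X_0&X_1\\X_1^\top&0\end{bmatrix}$ when $m=1$. The scalar S-procedure is not, because it can fail for $X_0=-I$ and skew-symmetric $X_1$, although then $L\equiv-I$. Our main result only assumes that a test avoids this failure.

**Definition 3:** A multiplier family is *consistent* if it certifies $\bar N(0,F)-E_0$ for every size and every $F$.

Taking $H_j=I/(2s)$ shows that $\bar{\mathcal N}$ is consistent, and hence so is every family containing it. A family containing all the $\bar N(0,F)$ trivially satisfies the conclusion of the next lemma, which is the only use we make of consistency. We call such a family consistent as well.

**Lemma 1:** If $\mathcal N$ is consistent and $M\prec\bar N(0,F)$, then $\mathcal N$ certifies $M$.

*Proof:* For small $\delta>0$ we have $M\prec\delta\big(\bar N(0,F/\delta)-E_0\big)$, and $\mathcal N_n$ is a cone. ∎

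## III. The Scalar S-Procedure and the Lossless Cases

The first two parts of the next proposition are known, and they delimit our results.

**Proposition 1:**

1. If $m=1$, then $\bar{\mathcal N}$ is lossless for every template.
2. If $\mathcal W$ is the unit disc, some valid family containing $\bar{\mathcal N}$ is lossless for every affine template.
3. For rational $Q_j$, it is decidable whether the scalar S-procedure ($H_j=\tau_jI$, $F=0$) is lossless for a given template.

*Proof:* 1) Let $Q=\max_jQ_j$, and let $(M+\delta I)[w]\preceq0$ on $\mathcal W$ with $\delta>0$. The matrix Markov–Lukács theorem [15] gives $-(M+\delta I)[w]=U[w]+(1-Qw^2)H$ with $U,H\succeq0$. For $m=1$, two matrices defining the same polynomial differ by some $\bar N(0,F)$. Hence $M+\delta I+U\in\bar{\mathcal N}$.

2) By [16, Thm. 3.6], after taking real parts, $L_0+w_1L_1+w_2L_2\preceq0$ on the disc if and only if

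$$\begin{bmatrix}L_0+L_1&L_2+J\\L_2-J&L_0-L_1\end{bmatrix}\preceq0$$

for some skew-symmetric $J$. So the affine $N$ with $N[\mathbf w]\preceq0$ on the disc form a multiplier family. Add $\bar{\mathcal N}$ to it and use $M\prec(M+2\delta E_0)+\bar N(\delta I,0)$ with small $\delta$.

3) Put $N_j=\operatorname{diag}(-I,Q_j\otimes I)$. Suppose that $X\in\mathcal X_n$ is robustly feasible but not certified. By separation, some nonzero $Z\succeq0$ satisfies $\langle Z,M(X)\rangle\ge0$ and $\langle Z,N_j\rangle\le0$ for all $j$. By Carathéodory's theorem, we may take $Z$ to be a sum of at most $s+2$ matrices $\zeta\zeta^\top$.

Each such $\zeta$ has $(m+1)K$ components in $\mathbb R^n$. Let the columns of $V$ be an orthonormal basis of the span of all these components. Then $V^\top XV$ satisfies the hard constraints and is robustly feasible, and the compression of $Z$ shows that it is not certified. It therefore suffices to check $n\le(s+2)(m+1)K$, which Tarski's theorem does. ∎

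## IV. Family of QMIs Encoding a Turing Machine

Let $\mathsf T$ be a Turing machine, run on the empty input. From now on, a matrix is called *bounded* if its norm has an upper bound that can be computed from $\mathsf T$ and does not depend on $n$.

### A. Nonlocal Games in LMI Form

A two-player game is a finite array of rational weights $\mu_{xayb}$. Each weight is the probability of the questions $(x,y)$ multiplied by a 0/1 verdict on the answers $(a,b)$. The *entangled value* is the supremum of

$$\sum\mu_{xayb}\,\psi^*(X_{xa}\otimes B_{yb})\psi$$

over unit vectors $\psi$ and positive semidefinite Hermitian matrices of any finite size with $\sum_aX_{xa}=I$ and $\sum_bB_{yb}=I$. By Naimark dilation, restricting to projections does not change the supremum. We use the following result.

**MIP\* = RE [8]:** There is an algorithm that maps $\mathsf T$ to a game whose entangled value is $1$ if $\mathsf T$ halts, and at most $1/2$ otherwise.

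All our templates have the hard constraints

$$\mathcal X_n=\Big\{(X_{xa}):X_{xa}\in\mathcal S^n,\ X_{xa}\succeq0,\ \sum_aX_{xa}\preceq I_n\Big\}.$$

**Lemma 2:** From $\mathsf T$ one can compute rational linear combinations $R_{yb}(X)$ of the $X_{xa}$, for $1\le y\le q$ and $1\le b\le r$, with the following properties.

1. $0\preceq R_{yb}(X)\preceq I/8$ on $\mathcal X_n$.
2. If $\mathsf T$ does not halt, then for every $X\in\mathcal X_n$ there are $T_y\in\mathcal S^n$ with $T_y\succeq R_{yb}(X)$ for all $b$, and $\sum_yT_y\preceq\frac23I$.
3. If $\mathsf T$ halts, there are $n$, $X\in\mathcal X_n$ and positive semidefinite $\rho,B_{yb}\in\mathcal S^n$ with $\operatorname{Tr}\rho=1$, $\sum_bB_{yb}=I$ and
$$\sum_{y,b}\langle R_{yb}(X),\rho^{1/2}B_{yb}\rho^{1/2}\rangle\ge\tfrac9{10}.$$

*Proof:* First take $R_{yb}=\sum_{x,a}\mu_{xayb}X_{xa}$, so that $0\preceq R_{yb}\preceq I$. The problem of minimizing $\lambda$ subject to $T_y\succeq R_{yb}$ and $\sum_yT_y\preceq\lambda I$ is strictly feasible. Its dual maximizes $\sum\langle R_{yb},\rho_{yb}\rangle$ subject to $\rho_{yb}\succeq0$, $\sum_b\rho_{yb}=\rho$ and $\operatorname{Tr}\rho=1$. Every dual feasible point can be written as $\rho_{yb}=\rho^{1/2}B_{yb}\rho^{1/2}$ with $B_{yb}\succeq0$ and $\sum_bB_{yb}=I$.

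Take $\psi=\operatorname{vec}(\rho^{1/2})$ and increase the $X_{xa}$ until they sum to $I$. This shows that the dual value is at most the entangled value, which proves 2).

For 3), take a strategy of value at least $9/10$, and let $\rho_{yb}$ be the partial trace of $(I\otimes B_{yb})\psi\psi^*$ over the second factor. Replace the Hermitian matrices by their real representations of twice the size, and halve the $\rho_{yb}$. The result is a dual feasible point with the same value.

Finally, replace each $y$ by eight copies, each carrying $R_{yb}/8$. This gives 1) and preserves 2) and 3). ∎

### B. A Filter With a Skew-Symmetric Certificate

Let $\ell_0(t)=\prod_{b=1}^r(t-b)$, and let $\ell_1,\dots,\ell_r$ be the Lagrange polynomials for the nodes $1,\dots,r$. The polynomial $p=\sum_{b=0}^r\ell_b^2$ is monic of degree $d=2r$ and positive on $\mathbb R$. Put $\phi(t)=(1,t,\dots,t^{d-1})^\top/p(t)$. If $A_p$ is the companion matrix of $p$ and $e$ is the last unit vector, then

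$$t\phi(t)=A_p\phi(t)+e,\tag{2}$$

and $tI-A_p$ is invertible for all real $t$. For $1\le b\le r$, define $c_b\in\mathbb Q^d$ by

$$g_b(t)=c_b^\top\phi(t)=\ell_b(t)^2/p(t).$$

Then $g_b(b)=1$, $\sum_bg_b^2\le1$, and $g_b(t)\to0$ as $|t|\to\infty$. The next lemma is an instance of the Kalman–Yakubovich–Popov lemma for the real axis.

**Lemma 3:** One can compute a rational skew-symmetric $J$ such that, for all $\xi\in\mathbb R^d$ and $u\in\mathbb R$,

$$\sum_{b=1}^r(c_b^\top\xi)^2\le u^2+2\xi^\top J(A_p\xi+eu).\tag{3}$$

*Proof:* Introduce coordinates $h_0,\dots,h_d$ by $\xi=(h_0,\dots,h_{d-1})$ and $A_p\xi+eu=(h_1,\dots,h_d)$. For $f=\sum_{j\le d}f_jt^j$, write $\hat f=\sum f_jh_j$. Then $u=\hat p$ and $c_b^\top\xi=\widehat{\ell_b^2}$.

The quadratic form $\hat p^{\,2}-\sum_{b,b'=0}^r(\widehat{\ell_b\ell_{b'}})^2$ vanishes at $h_j=t^j$ for every $t$. It is therefore a linear combination of the forms $h_jh_{k+1}-h_{j+1}h_k$, and so equals $-2\xi^\top J(A_p\xi+eu)$ with $J$ skew-symmetric. Keeping only the squares with $b=b'\ge1$ gives (3). ∎

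### C. The QMI

Let $m\ge2$. We use one filter for each $y$, at the frequency

$$t_y(\mathbf w)=w_1+yw_2+\Omega y^2 .$$

Here $\Omega$ is a positive integer such that $\sum_bg_b(t)^2\le1/q$ for $|t|\ge\Omega/2$. The second divided difference of $y\mapsto t_y$ at three distinct integers equals $\Omega$, and it is at most twice the largest of the three values $|t_y|$. Hence at most two indices satisfy $|t_y|<\Omega/2$, and

$$\sum_{y,b}g_b(t_y(\mathbf w))^2\le3,\qquad\forall\mathbf w\in\mathbb R^m.\tag{4}$$

Put $K=qd$. For $\zeta\in\mathbb R^{(m+1)K}$, split each $\zeta_i$ into blocks $\zeta_{i,y}\in\mathbb R^d$ and define

$$\xi_y=\zeta_{0,y},\qquad \xi_y^+=\zeta_{1,y}+y\zeta_{2,y}+\Omega y^2\zeta_{0,y},$$
$$v_{yb}=c_b^\top\xi_y,\qquad u=e^\top(\xi_1^+-A_p\xi_1).$$

Let $\mathcal V$ be the subspace on which $\xi_y^+=A_p\xi_y+eu$ for all $y$, and let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. At size $n$, each scalar coordinate becomes a vector of $\mathbb R^n$, and we omit the factor $\otimes I_n$ on constant matrices. For rational $\epsilon,\kappa>0$, define the block expression $M^0(X)$ by

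$$\zeta^\top M^0(X)\zeta=\sum_{y,b}v_{yb}^\top R_{yb}(X)v_{yb}-\tfrac23|u|^2-2\epsilon|\zeta|^2-\kappa|\Pi\zeta|^2.\tag{5}$$

**Proposition 2:** Given $\mathsf T$ and a rational $\epsilon\in(0,1]$, one can compute $\kappa$ and $\beta\ge1$ such that, for all $n$ and $X\in\mathcal X_n$, we have $\|M^0(X)\|\le\beta$ and

$$\zeta^\top M^0(X)\zeta\le-\epsilon|\zeta|^2\quad\text{whenever }\zeta=z(\mathbf w)\otimes\zeta_0,\ \mathbf w\in\mathbb R^m.\tag{6}$$

If $\mathsf T$ does not halt, there is also an $F$ with $\|F\|\le\beta$ and

$$M^0(X)\preceq\bar N(0,F)-\epsilon I.\tag{7}$$

*Proof:* For $n=1$, consider $f(\zeta)=\frac18\sum v_{yb}^2-\frac23u^2-\epsilon|\zeta|^2$ on the compact set of unit vectors $\zeta=z\otimes\xi$ with $z\in\mathbb R^{m+1}$. Suppose that such a vector lies in $\mathcal V$. If $z_0=0$, all $v_{yb}$ vanish. Otherwise we may take $z=z(\mathbf w)$. Then $\xi_y^+=t_y\xi_y$, so (2) gives $v_{yb}=g_b(t_y)u$, and (4) applies. In both cases $f(\zeta)<0$.

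By compactness, $f\le\kappa|\Pi\zeta|^2$ on the whole set for all large $\kappa$, and Tarski's theorem finds such an integer $\kappa$. For fixed $\mathbf w$ this is a matrix inequality, which can be tensored with $I_n$. Together with $R_{yb}\preceq I/8$, it gives (6).

Now suppose that $\mathsf T$ does not halt, and take $T_y$ from Lemma 2. Then $0\preceq T_y\preceq I$. Tensoring (3) with $T_y$ gives, on $\mathcal V$,

$$\sum_bv_{yb}^\top R_{yb}v_{yb}\le\sum_bv_{yb}^\top T_yv_{yb}\le u^\top T_yu+2\xi_y^\top(J\otimes T_y)\xi_y^+ .$$

Put $F_1=\operatorname{diag}_y(J\otimes T_y)$, $F_2=\operatorname{diag}_y(yJ\otimes T_y)$, and $F_i=0$ for $i>2$. These matrices are skew-symmetric and bounded. Summing over $y$ shows that the quadratic form

$$\sum v_{yb}^\top R_{yb}v_{yb}-\tfrac23|u|^2-\zeta^\top\bar N(0,F)\zeta$$

is nonpositive on $\mathcal V$. Let $c$ be a computable bound on its norm. On the whole space the form is then at most

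$$2c|\zeta||\Pi\zeta|+c|\Pi\zeta|^2\le\epsilon|\zeta|^2+(c+c^2/\epsilon)|\Pi\zeta|^2 .$$

Requiring also $\kappa\ge c+c^2/\epsilon$ gives (7). Finally, let $\beta$ bound $M^0$ and $F$. None of these bounds requires knowing whether $\mathsf T$ halts. ∎

When $\mathsf T$ halts, we need a dual certificate that is also unaffected by the multipliers expressing $w_iw_k=w_kw_i$. All of its blocks must therefore be symmetric.

**Proposition 3:** One can compute $c\ge1$ with the following property. If $\mathsf T$ halts, and $n,X,\rho$ are as in Lemma 2, there is $\hat Z$ with symmetric blocks $\hat Z_{ik}$, $0\preceq\hat Z\preceq cI$ and $\hat Z_{00}\succeq I/c$, such that $Z=(I\otimes\rho^{1/2})\hat Z(I\otimes\rho^{1/2})$ satisfies, for all $\epsilon$ and $\kappa$,

$$\langle Z,M^0(X)\rangle\ge\tfrac1{10}-2\epsilon\operatorname{Tr}Z.\tag{8}$$

*Proof:* We construct $\hat Z$ as the covariance of a centered Gaussian vector $\zeta$.

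*Step 1: the vector $(u,\xi)$.* Let $\Gamma'$ be the symmetric matrix indexed by $(u,\xi_1,\dots,\xi_q)$ with blocks

$$\Gamma'_{uu}=I_n,\qquad \Gamma'_{yu}=\sum_b\phi(b)\otimes B_{yb},\qquad \Gamma'_{yy}=\sum_b\phi(b)\phi(b)^\top\otimes B_{yb},$$

and $\Gamma'_{yy'}=\Gamma'_{yu}\Gamma'_{uy'}$ for $y\ne y'$. Each principal submatrix on $(u,\xi_y)$ is positive semidefinite, and the Schur complement of $\Gamma'_{uu}$ is block diagonal. Hence $\Gamma'\succeq0$.

Let $\Gamma''$ be the second-moment matrix of $(1,\phi(\theta_1),\dots,\phi(\theta_q))$, where the $\theta_y$ are independent and uniform on $\{0,\dots,d\}$. It is positive definite, because $p,1,t,\dots,t^{d-1}$ are linearly independent on $d+1$ points.

Give $(u,\xi)$ the covariance $\Gamma=\frac9{10}\Gamma'+\frac1{10}\Gamma''\otimes I_n$. Both $\Gamma$ and $\Gamma^{-1}$ are bounded. Put

$$\sigma_y=(A_p-\Omega y^2I)\xi_y+eu,\qquad A'=\operatorname{diag}_y(A_p-\Omega y^2I).$$

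By (2), $\mathbb E[\sigma_y\xi_y^\top]$ is a sum of terms $(t-\Omega y^2)\phi(t)\phi(t)^\top\otimes B$ with symmetric $B$. It is therefore symmetric.

*Step 2: two Sylvester equations.* Let $\Delta=\operatorname{diag}_y(yI)$. If $W$ is skew-symmetric with zero diagonal blocks, the equation $\Delta S-S\Delta=W$ has the symmetric solution

$$S_{yy}=0,\qquad S_{yy'}=W_{yy'}/(y-y'),$$

and $\|S\|\le q\|W\|$. Let $S$ be this solution for $W=\mathbb E[\sigma\xi^\top-\xi\sigma^\top]$. The matrix $A'S$ has zero diagonal blocks, so we can also take the solution $S'$ for $W=A'S-SA'^\top$.

Adjoin a Gaussian vector $\zeta_2$ with

$$\mathbb E[\zeta_2u^\top]=0,\qquad\mathbb E[\zeta_2\xi^\top]=S,\qquad\mathbb E[\zeta_2\zeta_2^\top]=S'+\gamma_0I .$$

This is possible for $\gamma_0=\|S'\|+\|S\|^2\|\Gamma^{-1}\|$. Set $\zeta_0=\xi$, $\zeta_1=\sigma-\Delta\zeta_2$, and $\zeta_i=0$ for $i>2$. The covariance $\hat Z$ of $\zeta$ is bounded, and so is $\hat Z_{00}^{-1}$. The blocks

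$$\hat Z_{20}=S,\qquad \hat Z_{10}=\mathbb E[\sigma\xi^\top]-\Delta S,\qquad \hat Z_{12}=A'S-\Delta(S'+\gamma_0I)$$

are symmetric by the two Sylvester equations.

*Step 3: the value.* By construction, $\zeta\in\mathcal V$. This remains true after each $\mathbb R^n$-component is multiplied by $\rho^{1/2}$. After this multiplication, $\mathbb E|u|^2=1$, and $g_b(b)=1$ gives

$$\mathbb E[v_{yb}v_{yb}^\top]\succeq\tfrac9{10}\rho^{1/2}B_{yb}\rho^{1/2}.$$

Thus (5) and Lemma 2 give $\langle Z,M^0(X)\rangle\ge\frac{81}{100}-\frac23-2\epsilon\operatorname{Tr}Z$, which implies (8). ∎

Since $\operatorname{Tr}Z\le c(m+1)K$, the choice $\epsilon=1/(30c(m+1)K)$ turns (8) into

$$\langle Z,M^0(X)\rangle\ge\epsilon\operatorname{Tr}Z>0.\tag{9}$$

Unless stated otherwise, we use this $\epsilon$, with $\kappa$ and $\beta$ from Proposition 2.

## V. Undecidability of Losslessness

The next two lemmas show that, near a suitable point, a valid multiplier family is hardly stronger than a sum of squares of affine functions. The idea comes from [12], [13]. We need constants that do not depend on the matrix size.

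**Lemma 4:** Let $\mathcal N$ be valid. Let $\mathcal O$ be the interior of $\mathcal W$, or the unit sphere if $\mathcal W$ is the unit ball. There are a rational point $\mathbf w^0\in\mathcal O$, a neighborhood of it in $\mathcal O$, and a finite-dimensional space $\mathcal F$ of $C^2$ functions on that neighborhood with the following property. Whenever $\mathcal N$ certifies a matrix $M$ of any size,

$$-M[\mathbf w]=U(\mathbf w)^\top U(\mathbf w)$$

on the neighborhood, for some matrix $U$ with entries in $\mathcal F$.

*Proof:* Consider the cone $\{\mathbf y:G(\mathbf y)\succeq0\}$ at size $n=1$, its linear span $\mathcal Y$, and a relative interior point $\mathbf y^\circ$. For $\mathbf y\in\mathcal Y$ we have $\ker G(\mathbf y^\circ)\subseteq\ker G(\mathbf y)$. On $\mathcal Y$, the LMI is therefore strictly feasible after compression to the range of $G(\mathbf y^\circ)$. By semidefinite duality, for each $\mathbf w\in\mathcal W$ there are vectors $\theta_j(\mathbf w)$, as many as the order of $G$, such that

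$$-N(\mathbf y)[\mathbf w]=\sum_j\theta_j(\mathbf w)^\top G(\mathbf y)\theta_j(\mathbf w),\qquad\forall\mathbf y\in\mathcal Y .$$

These vectors can be chosen semialgebraically, and they are then $C^2$ on a dense open subset of $\mathcal O$ [17]. Choose a rational $\mathbf w^0$ in this subset.

If $G(Y)\succeq0$ at size $n$ and $v\in\mathbb R^n$, the scalars $v^\top Y_lv$ form a point of the cone. Applying the identity for every $v$ gives

$$-N(Y)[\mathbf w]=\sum_j(\theta_j(\mathbf w)\otimes I)^\top G(Y)(\theta_j(\mathbf w)\otimes I).$$

If $M\prec N(Y)$, form $U$ by stacking $(N(Y)-M)^{1/2}(z\otimes I)$ and the matrices $G(Y)^{1/2}(\theta_j\otimes I)$. Its entries lie in the span $\mathcal F$ of the components of $z$ and of the $\theta_j$. ∎

**Lemma 5:** Let $\mathcal F$ be a finite-dimensional space of $C^2$ functions on a closed ball $\mathcal B$ centered at $0\in\mathbb R^k$. There is a constant $C$ such that the following holds for all sizes and all $\beta,\eta>0$. Suppose that $\|M\|\le\beta$, that $U$ has entries in $\mathcal F$, that $\|U\|^2\le\beta/\eta^2$ on $\mathcal B$, and that

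$$U(\omega)^\top U(\omega)=-M[\omega/\eta]+o(|\omega|^2)\quad\text{as }\omega\to0 .$$

Then $\langle Z,M\rangle\le C\beta\eta\operatorname{Tr}Z$ for every $Z\succeq0$ with symmetric blocks.

*Proof:* Since $\mathcal F$ is finite-dimensional, there is $C'$ with $|\partial_i\partial_jf(0)|\le C'\sup_{\mathcal B}|f|$ on $\mathcal F$. Let $U_0,U_i,U_{ij}$ be the value and the first and second derivatives of $U$ at $0$. Applying the bound to $f=v^\top Uv'$, for unit vectors $v,v'$, gives $\|U_{ij}\|\le C'\sqrt\beta/\eta$. Also, $\|U_0\|\le\sqrt\beta$.

Put $V=[U_0\ \ \eta U_1\ \cdots\ \eta U_k]$. Let $\Theta$ have zero first block row and column, and

$$\Theta_{ij}=\tfrac{\eta^2}2\big(U_0^\top U_{ij}+U_{ij}^\top U_0\big),\qquad i,j\ge1 .$$

Then $\|\Theta\|\le kC'\beta\eta$. Comparing Taylor coefficients up to order two shows that $-M$ and $V^\top V+\Theta$ define the same polynomial. Since $Z$ has symmetric blocks, its inner product with a matrix depends only on that polynomial. Hence

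$$\langle Z,M\rangle=-\langle Z,V^\top V\rangle-\langle Z,\Theta\rangle\le kC'\beta\eta\operatorname{Tr}Z.\qquad∎$$

We can now prove the main result.

**Theorem 1:** Let $m\ge2$, and fix $\mathcal W$ and a valid consistent multiplier family $\mathcal N$. There is an algorithm that maps each Turing machine $\mathsf T$ to a template with the following properties.

1. $M(X)[\mathbf w]\prec0$ for all $n$, $X\in\mathcal X_n$ and $\mathbf w\in\mathbb R^m$.
2. If $\mathsf T$ does not halt, then for every $X\in\mathcal X_n$ there is $F$ with $M(X)\prec\bar N(0,F)$. Hence both $\bar{\mathcal N}$ and $\mathcal N$ are lossless for the template.
3. If $\mathsf T$ halts, there are $n$, $X\in\mathcal X_n$ and $M'\prec M(X)$ such that $\mathcal N$ certifies neither $M'$ nor $M(X)$.

In particular, it is undecidable whether $\mathcal N$ is lossless for a given template.

*Proof:* Apply Lemma 4 to the interior of $\mathcal W$. Restrict $\mathcal F$ to a closed ball of radius at most $1$ around $\mathbf w^0$, translate this ball to the origin, and take an integer $C$ as in Lemma 5. The data $\mathbf w^0$ and $C$ do not depend on $\mathsf T$, so they can be built into the algorithm.

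Given $\mathsf T$, compute $M^0,\epsilon,\beta$ and a rational $\eta\in(0,1]$ with $8C\beta\eta<\epsilon$. Let $\Lambda$ be the invertible rational matrix with $\Lambda z(\mathbf w)=z((\mathbf w-\mathbf w^0)/\eta)$, and output

$$M(X)=(\Lambda\otimes I)^\top M^0(X)(\Lambda\otimes I).$$

Property 1) follows from (6). The congruence maps $\bar N(0,F)$ to $\bar N(0,F/\eta)$, so 2) follows from (7) and Lemma 1.

Suppose that $\mathsf T$ halts, and take $X$ and $Z$ as in (9). Put $M^1=M^0(X)-\frac\epsilon2I$, and let $M'\prec M(X)$ be its image under the congruence. If $\mathcal N$ certified $M'$, Lemma 4 would give $U(\mathbf w^0+\omega)^\top U(\mathbf w^0+\omega)=-M^1[\omega/\eta]$. Here $\|M^1\|\le2\beta$, and so $\|U\|^2\le4\beta/\eta^2$ on the ball. Lemma 5 and (9) would then give

$$\tfrac\epsilon2\operatorname{Tr}Z\le\langle Z,M^1\rangle\le4C\beta\eta\operatorname{Tr}Z,$$

contrary to the choice of $\eta$. Thus $M'$ is not certified, and neither is the larger matrix $M(X)$. ∎

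*Remark 1:* The point rejected in 3) is feasible for every $\mathbf w\in\mathbb R^m$. Hence no algorithm can even distinguish losslessness from an infinite loss in the uncertainty radius.

**Corollary 1:** In Theorem 1, let $\mathcal N$ and the $Q_j$ be rational. The smallest size $n$ at which losslessness fails is not bounded by any computable function of the template. If ZFC is consistent, there is a template for which $\mathcal N$ is lossless, but not provably so in ZFC.

*Proof:* Each fixed size can be checked by Tarski's theorem, so a computable bound would decide losslessness. For the second claim, search in parallel for a failing size and for a ZFC proof of losslessness. A failing size yields a ZFC refutation, so the two searches cannot both succeed. If every lossless template had a proof, this procedure would decide losslessness. ∎

## VI. Improvement With Respect to a Given Test

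Question Q2 involves no template: it compares two tests on all robust QMIs. If $\mathcal N$ and $\mathcal A$ are valid families, so is their sum $\mathcal N+\mathcal A$.

**Theorem 2:** Let $m\ge2$, and fix $\mathcal W$ and a valid consistent family $\mathcal N$. It is undecidable, given a valid family $\mathcal A$, whether $\mathcal N+\mathcal A$ certifies some matrix that $\mathcal N$ does not.

*Proof:* Write the template of Theorem 1 as $M(X)=C_0\otimes I+\sum C_{xa}\otimes X_{xa}$, and define

$$\mathcal A_\nu=\{(I_{m+1}\otimes V)^\top M(X)(I_{m+1}\otimes V):\ n\ge1,\ X\in\mathcal X_n,\ V\in\mathbb R^{Kn\times\nu}\}.$$

We first check that this is a multiplier family. Place the $K$ blocks of $V$ side by side to form $\tilde V\in\mathbb R^{n\times K\nu}$. The displayed matrix is a fixed linear block expression in the $\nu\times\nu$ blocks of

$$Y_0=\tilde V^\top\tilde V,\qquad Y_{xa}=\tilde V^\top X_{xa}\tilde V .$$

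These matrices range exactly over the solutions of $Y_{xa}\succeq0$, $\sum_aY_{xa}\preceq Y_0$. Indeed, given a solution, take $\tilde V=Y_0^{1/2}$ and $X_{xa}=\tilde V^\dagger Y_{xa}\tilde V^\dagger$, where $\dagger$ denotes the pseudoinverse. The family is valid by property 1) of Theorem 1.

If $\mathsf T$ does not halt, property 2) shows that each $A\in\mathcal A_\nu$ satisfies $A\preceq\bar N(0,F)$ for some $F$. If $M\prec N+A$ with $N\in\mathcal N_\nu$, then $\mathcal N$ certifies $M-N$ by Lemma 1, and hence certifies $M$. The two tests therefore coincide.

If $\mathsf T$ halts, take $M'\prec M(X)$ from property 3). Since $M(X)\in\mathcal A_{Kn}$, the matrix $M'$ is certified by $\mathcal N+\mathcal A$ but not by $\mathcal N$. ∎

## VII. Affine Dependence and the Lyapunov Inequality

The losslessness result and the examples of [1] are affine in $\mathbf w$. We now show that undecidability persists in that setting.

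**Theorem 3:** Let $\mathcal W$ be the unit ball, with $s=1$ and $Q_1=I$. Assume one of the following.

- **Case A:** $m\ge3$, and $\mathcal N$ is a valid family containing $\bar{\mathcal N}$.
- **Case B:** $m=2$ and $\mathcal N=\bar{\mathcal N}$.

From $\mathsf T$ one can compute an affine template such that every $X\in\mathcal X_n$ is robustly feasible, and $\mathcal N$ is lossless if and only if $\mathsf T$ does not halt.

By Proposition 1, Case A cannot be extended to $m=2$, nor Case B to $m=1$.

*Proof:* Build $M^0$ for $k$ parameters, where $k=m-1$ in Case A and $k=2$ in Case B. Put $\lambda=\beta+2\beta^2/\epsilon$. The new LMI acts on $\zeta=(\zeta_0,\dots,\zeta_k)$. Its matrix $M(X)$ acts on $(\zeta,\zeta^1,\dots,\zeta^m)$, where $\zeta^j$ stands for $w_j\zeta$. Write $\pi_j=\zeta_0^j$, and define $M(X)$ by the quadratic form

$$\Psi=\zeta^\top M^0(X)\zeta-\lambda\mathcal E+\lambda h\Big(\sum_{j=1}^m|\pi_j|^2-|\zeta_0|^2\Big).\tag{10}$$

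In Case A, take $h=\eta^{-2}$ and

$$\delta_i=\zeta_i-\pi_i/\eta\quad(1\le i\le k),\qquad\mathcal E=|\delta|^2+h|\zeta_0-\pi_m|^2 .$$

In Case B, take $h=\eta^{-4}$ and

$$\delta_1=\zeta_1+\gamma\zeta_0-(\zeta_0-\pi_1)/\eta^2,\qquad\delta_2=\zeta_2-\pi_2/\eta,\qquad\mathcal E=|\delta_1|^2+\eta^{-2}|\delta_2|^2 .$$

The rational numbers $\eta\in(0,1]$ and $\gamma$ are chosen below, as is $\epsilon$ in Case B. In both cases the terms of (10) that are quadratic in $\pi$ cancel, so the template is affine. Moreover, $\mathcal E\ge|\delta|^2$, and each $\zeta_i-\delta_i$ is a scalar combination of $\zeta_0,\pi_1,\dots,\pi_m$.

Let $\pi_j=w_j\zeta_0$ with $|\mathbf w|\le1$. Then $\zeta'=\zeta-(0,\delta)$ has the form $z(\omega)\otimes\zeta_0$. By (6), for $\zeta\neq0$,

$$\Psi\le-\epsilon|\zeta'|^2+2\beta|\zeta'||\delta|+(\beta-\lambda)|\delta|^2<0 .$$

So every $X\in\mathcal X_n$ is robustly feasible.

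If $\mathsf T$ does not halt, use (7) and the inequality $2\zeta_0^\top F\delta\le\frac\epsilon2|\zeta|^2+\lambda|\delta|^2$ to get

$$\Psi\le-\tfrac\epsilon2|\zeta|^2+2\sum_i\zeta_0^\top F_i(\zeta_i-\delta_i)+\lambda h\Big(\sum_j|\pi_j|^2-|\zeta_0|^2\Big).$$

Since $\zeta_0^\top F_i\zeta_0=0$, the last two terms are the quadratic form of some $\bar N(H,F')$ with $H\succeq0$. Thus $M(X)\prec\bar N(H+\frac\epsilon4I,F')$, and $\mathcal N$ is lossless. It remains to choose the constants so that the test fails when $\mathsf T$ halts.

### A. Case A

Apply Lemma 4 to the unit sphere. A rational reflection of the parameters preserves $\mathcal W$, $\bar{\mathcal N}$ and affine templates, so we may assume $\mathbf w^0=(0,\dots,0,1)$. Parametrize the sphere near this point by $\mathbf w=(\omega,\sqrt{1-|\omega|^2})$.

Take $X$ and $Z$ as in (9), and suppose that $\mathcal N$ certifies $M(X)$, with factor $U$. Put $\tilde U(\omega)=U(\mathbf w)(z(\omega/\eta)\otimes I)$. By (10),

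$$\tilde U(\omega)^\top\tilde U(\omega)=-M^0(X)[\omega/\eta]+\lambda\eta^{-2}(1-w_m)^2I .$$

The last term is $O(|\omega|^4)$, and $\|\tilde U\|^2\le(2\beta+\lambda)/\eta^2$. The entries of $\tilde U$ lie in the fixed space $\mathcal F+\sum_i\omega_i\mathcal F$. With the constant $C$ of this space, Lemma 5 and (9) give $\epsilon\le C(2\beta+\lambda)\eta$. Choosing $\eta$ small enough to violate this inequality completes Case A.

### B. Case B

Here we construct a dual certificate directly. We use the following fact. If $U$ is injective and $U^\top V$ is symmetric, then

$$S=VU^\dagger+(VU^\dagger)^\top-(U^\dagger)^\top U^\top VU^\dagger$$

is symmetric, satisfies $SU=V$, and has norm at most $3\|V\|\|U^\dagger\|$.

Take $\hat Z$ from Proposition 3, and factor it as the Gram matrix of $[\hat\Xi_0\ \hat\Xi_1\ \hat\Xi_2]$. Using the bounds on $\hat Z$, compute $\gamma$ so that

$$\Phi=2\gamma\hat Z_{00}+2\hat Z_{01}-\hat Z_{22}\succeq I .$$

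Define

$$[\Xi_0\ \Xi_1\ \Xi_2]=\begin{bmatrix}\hat\Xi_0&\hat\Xi_1&\hat\Xi_2\\0&-\Phi^{1/2}\Delta&\Phi^{1/2}\end{bmatrix},\qquad\Xi=[\Xi_0\ \Xi_1\ \Xi_2](I\otimes\rho^{1/2}).$$

The added rows are vectors of $\mathcal V$ with $u=0$ and $v_{yb}=0$. Hence (8) also holds for $\Xi^\top\Xi$, whose trace has a computable bound. Choose $\epsilon$ so that $\langle\Xi^\top\Xi,M^0(X)\rangle\ge1/30$. This fixes $\kappa$, $\beta$ and $\lambda$.

Let $\Sigma=\operatorname{diag}(I,-I)$, partitioned like the rows above, and put $\Xi_*=\Xi_1+\gamma\Xi_0$. There are bounded symmetric matrices $S_1,S_2$ with

$$S_1\Xi_0=\Xi_*,\qquad S_2\,[\Xi_0\ \ \Xi_2]=[\Xi_2\ \ (I+\Sigma)\Xi_*].$$

Indeed, $\Xi_0$ and $[\Xi_0\ \Xi_2]$ are injective with bounded pseudoinverses, and the two products $U^\top V$ are

$$\hat Z_{01}+\gamma\hat Z_{00}\qquad\text{and}\qquad\begin{bmatrix}\hat Z_{02}&2\hat Z_{01}+2\gamma\hat Z_{00}\\\hat Z_{22}+\Phi&2\hat Z_{21}+2\gamma\hat Z_{20}\end{bmatrix}.$$

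Both are symmetric. Since $\Sigma\Xi_0=\Xi_0$, we obtain

$$(\Sigma S_1+S_1\Sigma-S_2^2)\Xi_0=0.\tag{11}$$

Let $\Pi_0$ be the orthogonal projector onto the range of $\Xi_0$, and put $\Pi_1=I-\Pi_0$. Define

$$S_3=\tfrac12\big(\Pi_0S_1^2\Pi_0+\sqrt\eta\,\Pi_0\big),$$
$$W_1=\Sigma-\eta\Sigma\Pi_1-\eta^2S_1-\eta^4S_3,\qquad W_2=\eta S_2 .$$

These matrices are symmetric. Expanding $D=I-W_1^2-W_2^2$ and using (11) gives

$$\Pi_0D\Pi_0=\eta^{9/2}\Pi_0+O(\eta^6),\qquad\Pi_1D\Pi_0=O(\eta^3),\qquad\Pi_1D\Pi_1=2\eta\Pi_1+O(\eta^2).$$

All implied constants are computable and independent of $n$. A Schur complement shows that $D\succeq0$ for $\eta$ below a computable threshold.

Let $Z'$ be the Gram matrix of $[\Xi\ \ W_1\Xi\ \ W_2\Xi]$. For every multiplier in $\bar{\mathcal N}$,

$$\langle Z',\bar N(H,F)\rangle=-\langle H,\Xi^\top D\Xi\rangle\le0 .$$

Now evaluate (10) on $Z'$. Up to the right factor $I\otimes\rho^{1/2}$, whose Frobenius norm is $\sqrt K$, the variable $\pi_j$ becomes $W_j\Xi_0$, $\delta_1$ becomes $-\eta^2S_3\Xi_0$, and $\delta_2$ becomes $0$. The last term of (10) is controlled by $\eta^{-4}\Xi_0^\top D\Xi_0=O(\sqrt\eta)$. Therefore

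$$\langle Z',M(X)\rangle\ge\tfrac1{30}-\lambda\,O(\sqrt\eta).$$

This is positive for a computable $\eta$, which excludes $M(X)\prec\bar N(H,F)$. ∎

### C. The Discrete Lyapunov Inequality

Consider the system $x^+=A(X,\mathbf w)x$, where $A(X,\mathbf w)=A_0(X)+\sum_iw_iA_i(X)$ and the $A_i$ are block expressions in the system data $X\in\mathcal X_n$. Without its performance block, the inequality of [1, Sec. II-A] is

$$-\begin{bmatrix}P&PA^\top\\AP&P\end{bmatrix}\prec0,\qquad\forall\mathbf w\in\mathcal W.\tag{12}$$

Two affine matrices representing the same pencil differ by some $\bar N(0,F)$. For $\mathcal N\supseteq\bar{\mathcal N}$, we may therefore speak of certifying the pencil itself.

**Corollary 2:** In both cases of Theorem 3, it is undecidable whether, for every $n$ and $X\in\mathcal X_n$, the family $\mathcal N$ certifies (12) for some $P\succ0$. This remains true for systems for which $P=I$ is known to satisfy (12).

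*Proof:* Take $L=M(X)[\mathbf w]$ from Theorem 3, and a rational $\alpha>0$ with $\alpha\|M(X)\|<1$ on all $\mathcal X_n$. Put $A=I+\alpha L$. Then $\|A\|<1$ on $\mathcal W$, so $P=I$ satisfies (12). By (1), certified pencils are closed under combinations $\sum_jV_j^\top L_jV_j$ with $\sum_jV_j^\top V_j\succ0$.

The pencil $-A-I$ is certified by $\bar N(I,0)$. For $P=I$, the pencil in (12) is orthogonally congruent to $\operatorname{diag}(\alpha L,-A-I)$. It is therefore certified whenever $L$ is.

Conversely, suppose that (12) is certified for some $P\succ0$. Congruence with $[I\ \ {-I}]^\top$ shows that $PL+LP$ is certified. In an eigenbasis of $P$, with eigenvalues $p_i$, the inverse of $L\mapsto PL+LP$ is entrywise multiplication by the positive semidefinite matrix $[1/(p_i+p_j)]$. This is a combination of the above kind, so $L$ is certified. Theorem 3 completes the proof. ∎

## VIII. Conclusion

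Skew-symmetric multipliers make the generalized S-procedure of [1] lossless for one parameter. With two parameters, the same multipliers can simulate a quantum player. As a result, for quadratic dependence, losslessness and strict improvement over all block sizes are undecidable for every valid consistent multiplier family. Undecidability of losslessness extends to affine dependence on a ball in the cases of Theorem 3.

The templates constructed here are large, and the results do not preclude losslessness theorems for particular classes of problems. They rule out a computable criterion covering all block structures, and a computable bound on the dimensions that numerical experiments would have to explore.
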